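\documentclass[amsmath,amssymb,aps,eqsecnum]{revtex4}
\usepackage{amsfonts}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\im}{\mathfrak{Im}\,}
\newcommand{\av}[1]{\langle #1\rangle}
\begin{document}
\title{Energy correlations for disordered bosons with an orthogonally
invariant stability matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The characteristic frequencies of $N$ stable bosonic modes are the
symplectic eigenvalues of a positive matrix $h$ of size $2N$. Lueck,
Sommers and Zirnbauer computed their correlations for a real Wishart
matrix $h$. The present paper treats general orthogonally invariant
measures for $h$, without the help of a determinantal formula. When the
lowest eigenvalues of $h$ have a discrete scaling limit, jointly with the
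trace of $h^{-1}$, we find the scaling limit of the lowest frequencies.
The low-frequency law of the Wishart model is shown to hold for every
confining $C^1$ potential whose derivative has positive mean in the
equilibrium measure. For Gaussian measures at a small distance $\epsilon$
below the threshold of stability, it holds if $\epsilon\gg N^{-1/2}$ and
is replaced by a one-parameter family of new laws if $\epsilon$ is of
order $N^{-1/2}$. For $N^{-2/3}\ll\epsilon\ll N^{-1/2}$ the squared
frequencies have the hard-edge statistics of the orthogonal class. In the
bulk we obtain the sine process of the unitary class whenever $h$ is
bounded and its eigenvalue distribution has a non-random limit supported
on three or more points.
\end{abstract}
\maketitle

\section{Introduction}\label{sect:I}

Close to a stable equilibrium, $N$ bosonic modes are governed by a
quadratic Hamiltonian, that is, by a real symmetric matrix $h>0$ of size
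$n=2N$. Two spectra are attached to this stability matrix. Its ordinary
eigenvalues $d_1\le\dots\le d_n$, called \emph{stiffnesses} by Gurarie
and Chalker \cite{gc}, measure the cost of a static deformation. The
dynamics is controlled instead by the \emph{frequencies}
$0<\omega_1\le\dots\le\omega_N$, where $\pm\ii\omega_j$ are the
eigenvalues of $hJ$ and $J$ is the symplectic unit matrix. In a
disordered system both spectra are random. Which statistical features of
the frequencies are independent of the measure chosen for $h$, and under
what conditions do they change?

Lueck, Sommers and Zirnbauer (LSZ) \cite{lsz} solved the Wishart model,
whose density on the cone $h>0$ is proportional to
$\mathrm{Det}(h)^{(l-1)/2}\ee^{-\tau\Tr h/2}$ with an integer $l\ge0$.
Its frequencies form a bi-orthogonal ensemble of the Muttalib--Borodin
type \cite{mb}. In the bulk they obey sine-kernel statistics. At the lower
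edge one has $(\tau\sqrt N\omega_j)_j\Rightarrow(y_j)_j$, where
$y_1<y_2<\dots$ is the determinantal process on $(0,\infty)$ with kernel
\begin{equation}\label{eq:lsz}
 k_l(y,y')=\sum_{i,j\ge0}\frac{2\,(-1)^{i+j}\,y^i\,y'^{\,2j+l}}
 {i!\,\Gamma(\frac{l+i+1}{2})\,j!\,(2j+l)!\,(i+2j+l+1)}\;.
\end{equation}
Here and below, $\Rightarrow$ means joint convergence in law of any
finite number of entries as $N\to\infty$. LSZ also wrote down the
Gaussian densities $\ee^{-\tau\Tr h/2-\sigma\Tr h^2}$ and raised the
question of universality, but their solution is restricted to $\sigma=0$.

The extensions known to us keep the bi-orthogonal structure. Hard-edge
universality has been proved for Muttalib--Borodin ensembles with general
potentials \cite{mbuniv}. Those potentials act on the frequencies
themselves, whereas $\Tr h^2$ is not a function of the frequencies.
Further solvable models come from products with an antisymmetric factor
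\cite{prod}. Outside the solvable setting, bulk universality is known for
sums of randomly rotated matrices \cite{cl} and for polynomials in Wigner
matrices \cite{ghw}. None of these results covers the case $\sigma>0$.

In this paper $h$ is any random positive matrix whose law is invariant
under $h\mapsto OhO^t$ for $O\in\mathrm O_n$. The stiffnesses may be
prescribed numbers or have any joint law. The leading examples are
\begin{equation}\label{eq:V}
 \mathrm{const}\times\mathrm{Det}(h)^{(l-1)/2}\,
 \ee^{-\frac n2\Tr V_n(h)}\,dh\qquad(h>0)\;.
\end{equation}
Whenever (\ref{eq:V}) is invoked, we assume that $l\ge0$ is a fixed
integer, that $V_n\to V$ in $C^1$ on compact subsets of $[0,\infty)$, and
that $V_n(x)/\ln x\to\infty$ as $x\to\infty$, uniformly in $n$. The
Wishart model with $\tau=n$ is $V_n(x)=x$. The Gaussian densities with
$\sigma>0$ become, after $h$ is rescaled, the case $l=1$ of
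\begin{equation}\label{eq:gauss}
 V_n(x)=\tfrac12(x-b_n)^2\;,\qquad b_n=-\tau/(2\sqrt{n\sigma})\;.
\end{equation}
We allow $b_n$ to have either sign. For $l=1$, $h-b_n$ is a matrix of the
Gaussian Orthogonal Ensemble (GOE), normalized to the interval $[-2,2]$
and conditioned on $h>0$. Thus $b_n=2$ is the threshold above which
stability becomes typical \cite{dm}.

The contents and results are as follows. We write $\av A=n^{-1}\Tr A$.
Sects.\ \ref{sect:II} and \ref{sect:III} contain preliminaries, and
Sects.\ \ref{sect:IV} and \ref{sect:V} deal with the bulk.

\medskip\noindent{\bf Result 1.} {\em Suppose that $\Prob(\|h\|>C_0)\to0$
for some $C_0$, and that $\mu_n=n^{-1}\sum_j\delta_{d_j}$ converges weakly
in probability to a non-random $\mu$ whose support has at least three
points. Then $N^{-1}\sum_j\delta_{\omega_j}$ converges in probability to
the measure $\nu$ under which $\omega^2$ has the law $\mu\boxtimes\mu$
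(free multiplicative convolution). Let $E>0$ be a bulk frequency, in the
sense that $\int z(\omega^2-z^2)^{-1}d\nu(\omega)$ has a finite limit
$g_0$ as $z=E+\ii\eta$, $\eta\downarrow0$, with
$\rho(E):=\frac2\pi\im g_0>0$. Then the points $N\rho(E)(\omega_j-E)$
converge in law to the determinantal process with kernel
$\sin\pi(x-x')/\pi(x-x')$. For non-random stiffnesses, and for the
measures (\ref{eq:V}), all correlation functions converge vaguely too.}
\medskip

The hypotheses on $h$ hold for every measure (\ref{eq:V}). Our main
concern is the low-frequency end, where there is more than one
universality class. Let $W$ be an infinite real antisymmetric matrix with
independent standard normal entries above the diagonal. For a summable
sequence $a_1\ge a_2\ge\dots\ge0$, regarded as a diagonal operator $a$,
and a number $\gamma\ge0$, let $\lambda_j(a,\gamma)\ge0$ be the $j$th
largest eigenvalue of the Hilbert--Schmidt operator
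\begin{equation}\label{eq:op}
 \begin{pmatrix}\ii\sqrt a\,W\sqrt a&\sqrt{\gamma a}\\
 \sqrt{\gamma a}&0\end{pmatrix}\qquad\text{on }\ell^2\oplus\ell^2\;.
\end{equation}
If $(a,\gamma)$ is random, $W$ is taken independent of it. The next two
results are proved in Sect.\ \ref{sect:VI}.

\medskip\noindent{\bf Result 2.} {\em Suppose that for some numbers
$r_n>0$,
\begin{equation}\label{eq:hyp}
 (r_n\Tr h^{-1},\,r_n/d_1,\,r_n/d_2,\dots)\Rightarrow(t,a_1,a_2,\dots)
 \;,\qquad t\in[0,\infty]\;,\quad a_j\in[0,\infty)\;.
\end{equation}
If $t<\infty$ almost surely, then
\begin{equation}\label{eq:2a}
 (r_n\sqrt n/\omega_j)_j\Rightarrow(\lambda_j(a,\gamma))_j\;,\qquad
 \gamma=t-\textstyle\sum_ja_j\;.
\end{equation}
If $t=\infty$ and $a_j\to0$ almost surely, then
\begin{equation}\label{eq:2b}
 \big(r_n/(\av{h^{-1}}\,\omega_j^2)\big)_j\Rightarrow(a_j)_j\;.
\end{equation}
For non-random stiffnesses this list is complete: if a non-random
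rescaling of $(\omega_j)_j$ converges in law to a sequence in
$(0,\infty)$ that tends to infinity, the limit is either non-random or
distributed as $(1/\lambda_j(a,\gamma))_j$ for some $(a,\gamma)$.}
\medskip

Let $(\xi_j)_j$ be the limit in law of $(n^2d_j)_j$ for $V_n(x)=x$. This
is the hard-edge process of the orthogonal class with parameter $l$
\cite{rr}. We write $1/\xi$ for the sequence $(1/\xi_j)_j$.

\medskip\noindent{\bf Result 3.} {\em For a measure (\ref{eq:V}), let
$\mu=\lim\mu_n$ be the equilibrium measure and $\kappa=\int V'd\mu$. If
$\kappa>0$, then}
\begin{equation}\label{eq:3}
 (2\kappa N^{3/2}\omega_j)_j\Rightarrow(y_j)_j
 \stackrel{\rm law}{=}\big(2^{-1/2}/\lambda_j(1/\xi,0)\big)_j\;.
\end{equation}
{\em The condition $\kappa>0$ holds if $V'>0$, and it holds for
(\ref{eq:gauss}) if $b_n\to b<2$.}\medskip

In particular, the law (\ref{eq:lsz}) is valid for the Gaussian measures
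of LSZ with any fixed $\sigma,\tau>0$. In Sect.\ \ref{sect:VII} we follow
the Gaussian measures up to the threshold.

\medskip\noindent{\bf Result 4.} {\em Consider (\ref{eq:V}) with the
potential (\ref{eq:gauss}) and $b_n=2-\epsilon$, where $\epsilon\to0$.
Suppose first that $n^{2/3}\epsilon\to+\infty$ and
$4/(n\epsilon^2)\to\gamma\in[0,\infty]$. Then, for every $l$,
\begin{align}
 (\tfrac14\epsilon^2n^{3/2}\omega_j)_j&\Rightarrow
 \big(1/\lambda_j(1/\xi,\gamma)\big)_j&&(\gamma<\infty)\;,\label{eq:4a}\\
 (\tfrac14\epsilon^2n^2\omega_j^2)_j&\Rightarrow(\xi_j)_j
 &&(\gamma=\infty)\;.\label{eq:4b}
\end{align}
Suppose instead that $l=1$ and $n^{2/3}\epsilon\to\alpha\in\mathbb R$.
Let $\alpha_j$ be the limit of $n^{2/3}(e_j+2)$, where $e_1<e_2<\dots$
are the GOE eigenvalues. Then}
\begin{equation}\label{eq:4c}
 (n^{2/3}\omega_j^2)_j\Rightarrow(\alpha_j-\alpha)_j\quad
 \text{conditioned on }\alpha_1>\alpha\;.
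\end{equation}

The case $\gamma=0$ is the law of LSZ. That law thus breaks down at
$\epsilon\sim N^{-1/2}$, although the lowest stiffnesses keep their
hard-edge statistics as long as $\epsilon\gg N^{-2/3}$. In
(\ref{eq:4b}) and (\ref{eq:4c}) the lowest frequencies belong to the
\emph{orthogonal} class, while by Result 1 the bulk of the same spectrum
belongs to the \emph{unitary} class.

Several ideas are borrowed. The proof of Result 1 ends with the
loop-equation criterion of Bourgade and Huang \cite{bh}. We reach it
through a two-resolvent estimate for the eigenvectors, as do Guionnet,
Huang and Wang \cite{ghw}; see also \cite{ces}. Integration by parts and
moment estimates for the Haar measure are used as in \cite{haar}. For
Result 2 we invert the matrix, following Tao and Vu \cite{tv}, and the
parameters $(a,\gamma)$ resemble those of Olshanski and Vershik
\cite{ov}. Our limits are limits in law, so for the Wishart model they
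do not replace the pointwise kernel asymptotics of \cite{lsz}. Measures
that are invariant only under $\mathrm U_N\subset\mathrm O_{2N}$ are not
treated.

\section{Frequencies and stiffnesses}\label{sect:II}

By invariance we may write $h=ODO^t$, where
$D=\mathrm{diag}(d_1,\dots,d_n)$ and $O$ is Haar distributed on
$\mathrm O_n$ and independent of $D$. Put
\begin{displaymath}
 Q=O^tJO\;,\qquad S=\ii Q\;,\qquad H=D^{1/2}SD^{1/2}\;,\qquad Y=D^{1/2}S\;.
\end{displaymath}
Then $S=S^\dagger=S^{-1}=-S^t$. The Hermitian matrix $H$ is similar to
$\ii hJ$, so its eigenvalues are $\pm\omega_j$ (cf.\ \cite{gc}).

For non-real $z$ we use two resolvents, $R=(H-z)^{-1}$ and
$G=(D-zS)^{-1}$. From $Y(D-zS)=(H-z)D^{1/2}$ one obtains
\begin{equation}\label{eq:GR}
 D^{1/2}G=RY\;,\quad GD^{1/2}=Y^\dagger R\;,\quad
 zG=Y^\dagger RY-S\;,\quad G(z)^t=G(-z)\;.
\end{equation}
We also note that $zSG=DG-1$, $zGS=GD-1$, $YY^\dagger=D$ and
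$YDY^\dagger=H^2$. The scalar functions
\begin{displaymath}
 g=\av R\;,\qquad m=\av G\;,\qquad w=zg/m
\end{displaymath}
therefore satisfy
\begin{equation}\label{eq:traces}
 \av{SG}=g\;,\quad \av{GD}=1+zg\;,\quad \av{RD}=\av{SGD}=zm\;,\quad
 \av{G(D^2-z^2)}=\av D\;.
\end{equation}
Both $g$ and $zm$ are Stieltjes transforms of positive measures, and in
particular $m\ne0$.

The operator, trace and Hilbert--Schmidt norms are denoted by $\|\cdot\|$,
$\|\cdot\|_1$ and $\|\cdot\|_2$. Constants $C$ do not depend on $n$.

\section{Probability measure}\label{sect:III}

\subsection{The gas of stiffnesses}\label{sect:III.A}

For a weight $v\ge0$ on $(0,\infty)$, let $P_k[v]$ be the law on
$0<x_1<\dots<x_k$ with density proportional to
$\prod_{i<j}(x_j-x_i)\prod_iv(x_i)$. Under (\ref{eq:V}) the stiffnesses
have the law $P_n[x^{(l-1)/2}\ee^{-nV_n/2}]$. We need three standard
facts, none of which requires $n$ to be even.

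First, the functional $\int Vd\mu-\iint\ln|x-x'|\,d\mu\,d\mu$ has a
unique minimizer $\mu$ among the probability measures on $[0,\infty)$.
This equilibrium measure has compact support and no atoms. The
probability that $\mu_n$ lies outside a given weak neighborhood of $\mu$,
or that $d_n$ exceeds a suitable constant, is exponentially small in $n$
\cite{agz,bg}.

Second, for $V_n(x)=x$ we have $h=ZZ^t/n$ with a standard Gaussian
$n\times(n+l)$ matrix $Z$, and $\mu[0,x]\sim\frac2\pi\sqrt x$ as $x\to0$.
Delete $k\ge2$ rows of $Z$. By interlacing, $\sum_{j>k}1/d_j$ is at most
the trace of the inverse of the resulting minor of $h$, whose mean is
$n(n-k)/(l+k-1)$. Hence
\begin{equation}\label{eq:tail}
 \Ex\sum_{j>k}\frac1{n^2d_j}\le\frac1{k-1}\qquad(V_n(x)=x)\;.
\end{equation}
By Fatou's lemma the same bound holds for $\Ex\sum_{j>k}1/\xi_j$.

Third, the gas is \emph{monotone} in the weight. If $v/\tilde v$ is
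non-decreasing (the values $0$ and $\infty$ being allowed), samples $x$
of $P_k[v]$ and $\tilde x$ of $P_k[\tilde v]$ can be coupled so that
$x_j\ge\tilde x_j$ for all $j$. This is the Holley--Preston inequality
\cite{preston}. It applies because $(x_j-x_i)_+$, being a log-concave
function of a difference, is log-supermodular.

\subsection{Integration by parts}

Let $D$ be fixed. Let $X$ run through the standard basis of the real
antisymmetric matrices, each element having one entry $1$ and one entry
$-1$. Let $\partial_X$ be the derivative along $O\mapsto O\ee^{-tX}$.
Derivatives of smooth functions have mean zero, and $\partial_XS=[X,S]$,
$\partial_XG=zG[X,S]G$. Sums over $X$ are done with
\begin{equation}\label{eq:fierz}
 \sum_XXPX=P^t-\Tr P\;,\qquad
 \sum_X\Tr(XP)\,\Tr(XP')=\Tr\big((P^t-P)P'\big)\;,
\end{equation}
and estimated with $\sum_X|\Tr XP|^2\le2\|P\|_2^2$. Let $A$ be a
diagonal matrix that depends smoothly on $O$. Expanding
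$\Ex\sum_X\partial_X\Tr(XGA)=0$ gives
\begin{equation}\label{eq:SD}
 \Ex\,\Delta(A)=\frac z{n^2}\,\Ex\,\Tr\big((G^tS+SG^t)GA\big)
 +\frac1{n^2}\,\Ex\sum_X\Tr(XG\,\partial_XA)\;,
\end{equation}
where
\begin{equation}\label{eq:Delta}
 \Delta(A)=zm\av{SGA}-zg\av{GA}=m\big(\av{GA(D-w)}-\av A\big)\;,\qquad
 \Delta(D)=z^2m^2-zg(1+zg)\;.
\end{equation}

\section{Large-$N$ limit of the Green's function}\label{sect:IV}

From here until the last paragraph of Sect.\ \ref{sect:V}, $D$ is
non-random with $\|D\|\le C_0$ and $\mu_n\to\mu$, where $\mu$ is as in
Result 1. The letter $f$ denotes a continuous function on $[0,C_0]$.

\subsection{The limit equations}

The matrices $D$ and $S$ are asymptotically free \cite{cs}. Since $S$ is
a traceless involution, $D$ and $SDS$ are asymptotically free as well.
The spectral distribution of $H^2=D^{1/2}(SDS)D^{1/2}$ therefore tends to
$\mu\boxtimes\mu$, and $g(z)\to\int z(\omega^2-z^2)^{-1}d\nu$. If $\mu$
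has no atoms, then $\nu$ is absolutely continuous \cite{bb}, so that
$\nu$-almost every $E$ is a bulk frequency.

By (\ref{eq:GR}) and polynomial approximation, $\av{Gf(D)}$ has a
non-random limit $\ell_z(f)$ at fixed $z$. Deviations from it have
exponentially small probability, by concentration of measure on each
component of $\mathrm O_n$ \cite{agz}. For constant $A=f(D)$ the
right-hand side of (\ref{eq:SD}) is $O(1/n)$. Thus the limiting values of
$g$, $m\neq0$ and $w$ obey
\begin{displaymath}
 \ell_z\big((x-w)f\big)=\int f\,d\mu\;,\qquad z^2m^2=zg(1+zg)\;,\qquad
 w^2=\frac{z^3g}{1+zg}\;.
\end{displaymath}

Let $z=E+\ii\eta$ approach a bulk frequency. Then $w^2$ tends to a
non-real number. By continuity in $\eta$, $w$ tends to one of its square
roots, $w_0$, and $m$ tends to $m_0=Eg_0/w_0\ne0$. For small $\eta$ the
first equation reads $\ell_z(f)=\int f(x)(x-w)^{-1}d\mu$. With
(\ref{eq:traces}) we obtain
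\begin{equation}\label{eq:limit}
 m_0=\int\frac{d\mu}{x-w_0}\;,\quad 1+Eg_0=\int\frac{x\,d\mu}{x-w_0}\;,
 \quad E^2m_0^2=Eg_0(1+Eg_0)\;,\quad \Phi(w_0)=0\;,
\end{equation}
where
\begin{displaymath}
 \Phi(w)=\int\Big(x-\frac{x^2-E^2}{x-w}\Big)d\mu
 =\int\frac{E^2-wx}{x-w}\,d\mu\;.
\end{displaymath}

\subsection{Non-degeneracy}

We claim that, for both signs,
\begin{equation}\label{eq:stab}
 \int\frac{x^2\mp E^2}{(x-w_0)^2}\,d\mu\ne0\;.
\end{equation}
Put $\theta=w_0/E$ and $T(x)=(E-\theta x)/(x-w_0)$. Then $\theta^2$ is
not real, $\int Td\mu=0$, and
\begin{displaymath}
 1+\theta T=(1-\theta^2)\frac x{x-w_0}\;,\qquad
 \theta+T=(1-\theta^2)\frac E{x-w_0}\;.
\end{displaymath}
Squaring and integrating, we find
\begin{align*}
 (1-\theta^2)^2\int\frac{x^2\mp E^2}{(x-w_0)^2}\,d\mu
 &=(1\mp\theta^2)\Big(1\mp\int T^2d\mu\Big)\;,\\
 |1-\theta^2|^2\int\frac{x^2-E^2}{|x-w_0|^2}\,d\mu
 &=(1-|\theta|^2)\Big(1-\int|T|^2d\mu\Big)\;.
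\end{align*}
The second line vanishes because $\im\Phi(w_0)=0$. If $|\theta|=1$, then
$|T|=1$ on $\mathbb R$. Hence $\int|T|^2d\mu=1$ in all cases. An equality
$\int T^2d\mu=\pm1$ would now force $T$ to be real, or purely imaginary,
on the support of $\mu$. But $T$ maps $\mathbb R$ injectively into a
circle, and a circle meets a line in at most two points. This proves
(\ref{eq:stab}). In particular, $w_0$ is a simple zero of $\Phi$.

Next define $c>0$ by
\begin{equation}\label{eq:c}
 \int\frac{E^2-cx}{|x-w_0|^2}\,d\mu=0\;.
\end{equation}
By (\ref{eq:limit}), $Em_0-cg_0$ is real. As polynomials in $g$ we then have
\begin{equation}\label{eq:quad}
 \big(Em_0+c(g-g_0)\big)^2-Eg(1+Eg)=(c^2-E^2)(g-g_0)(g-\bar g_0)\;,
\end{equation}
because the left-hand side has real coefficients and vanishes at $g_0$.
Since $Eg(1+Eg)$ is not the square of a polynomial, $c^2\ne E^2$.

\section{Asymptotics in the bulk}\label{sect:V}

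Eq.\ (\ref{eq:SD}) for $A=D$ involves two unknown functions, $g$ and $m$.
We will show that $D$, compressed to the eigenvectors of $H$ near $\pm E$,
acts as the number $c$. This eliminates $m$ and leaves the loop equations
of the Gaussian Unitary Ensemble.

\subsection{One resolvent}

The first step is to prove that for every $f$ and $q<\infty$,
\begin{equation}\label{eq:local}
 \limsup_{n\to\infty}\Big\|\av{G(E+\ii y/n)f(D)}
 -\int\frac{f\,d\mu}{x-w_0}\Big\|_{L^q}\le\frac{C}{y}\qquad(y\ge1)\;,
\end{equation}
with $C$ independent of $y$. For $z=E+\ii\eta$ and $1/n\le\eta\le1$ put
\begin{displaymath}
 \Lambda=|m-m_0|+|w-w_0|\;,\qquad
 \delta(f)=\av{Gf(D)}-\av{f(D)(D-w)^{-1}}\;.
\end{displaymath}
Fix a small $\varrho<\frac16\min(|m_0|,|\im w_0|)$. Let
$\chi(m,w)\in[0,1]$ be smooth, equal to $1$ for $\Lambda\le2\varrho$ and
to $0$ for $\Lambda\ge3\varrho$.

On the support of $\chi$ the function $g$ is bounded. By (\ref{eq:GR})
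and $\|R\|_2^2=n\,\im g/\eta$ we have there
\begin{displaymath}
 \|G\|\le\frac C\eta\;,\qquad\|G\|_2^2\le\frac{Cn}\eta\;,\qquad
 \sum_X|\partial_X\av{Gf(D)}|^2\le\frac C{n^2}\|G\|^2\|G\|_2^2
 \le\frac C{n\eta^3}\;.
\end{displaymath}
The last bound also holds for the derivatives of $m$, $w$, $\chi$ and
$\delta=\delta(f)$. For an integer $q\ge1$ insert
$A=\chi^{2q}\delta^{q-1}\bar\delta^{\,q}m^{-1}f(D)(D-w)^{-1}$ into
(\ref{eq:SD}). Then $\Delta(A)=|\chi\delta|^{2q}$, and the
Cauchy--Schwarz inequality gives
\begin{displaymath}
 \Ex|\chi\delta|^{2q}\le\frac C{n\eta}\,\Ex|\chi\delta|^{2q-1}
 +\frac C{(n\eta)^2}\,\Ex|\chi\delta|^{2q-2}\;.
\end{displaymath}
By H\"older's inequality,
\begin{equation}\label{eq:delta}
 \|\chi\,\delta(f)\|_{L^{2q}}\le C/(n\eta)\;.
\end{equation}

On $\{\Lambda\le2\varrho\}$, the last identity in (\ref{eq:traces}) shows
that $\delta(x^2)-z^2\delta(1)=\Phi(w)+O(\eta)+o(1)$. Moreover
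$m-m_0=\delta(1)+O(|w-w_0|)+o(1)$. The terms $o(1)$ come from
$\mu_n\to\mu$ and are uniform. As the zero of $\Phi$ is simple and
$\varrho$ is small,
\begin{equation}\label{eq:Lambda}
 \Lambda\le C\big(|\delta(1)|+|\delta(x^2)|+\eta\big)+o(1)
 \qquad\text{on }\{\Lambda\le2\varrho\}\;.
\end{equation}
Thus there is a fixed $\eta_0>0$ such that, for large $n$,
$\Prob(\varrho<\Lambda\le2\varrho)\le C_q(n\eta)^{-q}$ for all
$\eta\in[1/n,\eta_0]$ and all $q$. By Sect.\ \ref{sect:IV} we can choose
$\eta_0$ so that $\Prob(\Lambda>\varrho)$ is exponentially small at
$\eta=\eta_0$.

The Stieltjes transform $\phi$ of a positive measure satisfies
$|\phi'|\le|\phi|/\eta$, so $\ln\phi$ is 1-Lipschitz in $\ln\eta$. Apply
this to $g$ and $zm$, and descend from $\eta_0$ in geometric steps with a
fixed ratio close to $1$. No single step can take $\Lambda$ from
$[0,\varrho]$ to $(2\varrho,\infty)$. Summing over the steps, we get
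\begin{equation}\label{eq:bad}
 \Prob(\Lambda>\varrho)\le C_q(n\eta)^{-q}\qquad(1/n\le\eta\le\eta_0)\;.
\end{equation}

It remains to control the exceptional event. We may assume $f\ge0$. Then
$\phi=z\av{Gf(D)}=\av{RYf(D)Y^\dagger}$ is again a Stieltjes transform,
so $|\phi(E+\ii\eta)|\le t\,|\phi(E+\ii t\eta)|$ for $t\ge1$. Using
(\ref{eq:delta}) and (\ref{eq:bad}) at $t\eta$, or the bound
$|\phi|\le C/\eta$ if $t\eta>\eta_0$, we find
$\Prob(|\phi|>Ct)\le C_qt^{-q}$. All moments of $\av{Gf(D)}$ are
therefore bounded uniformly in $\eta$. Now (\ref{eq:local}) follows from
(\ref{eq:delta}) and (\ref{eq:Lambda}) on $\{\Lambda\le\varrho\}$, and
from (\ref{eq:bad}) on the complement.

\subsection{Two resolvents}

For matrices or numbers, write $A\simeq A'$ if
$n^{-2}\|A-A'\|_1\to0$ in every $L^q$. Let $z_i=E_i\pm\ii y/n$ for
$i=1,2$, where $E_i\in\{E,-E\}$ and $y\ge1$ is fixed. An index $i$ means
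evaluation at $z_i$. By transposition and conjugation, (\ref{eq:local})
holds at $z_i$ with $w_0$ replaced by $\hat w_i$, where $\hat w_i=w_0$ if
$z_i=\pm(E+\ii y/n)$ and $\hat w_i=\bar w_0$ otherwise. In particular,
for large $n$,
\begin{equation}\label{eq:HS}
 \big\|\,\|R_i\|_2\big\|_{L^q}\le Cn\,y^{-1/2}\;.
\end{equation}
Since $\|R_i\|_1\le\sqrt n\,\|R_i\|_2$, a product of bounded matrices
with at most one resolvent is $\simeq0$.

Put $\tilde D=D-c$. Our aim is to show that
\begin{equation}\label{eq:QUE}
 R_1\tilde DR_2\simeq0\;.
\end{equation}
Let $\Pi_y$ be the spectral projector of $H$ for the eigenvalues within
distance $y/n$ of $\pm E$, and define
\begin{displaymath}
 \mathcal M(y)=\limsup_n\Ex\,\|\Pi_y\tilde D\Pi_y\|_2^2\;,\qquad
 \mathcal N(y)=\limsup_n\max_{z_1,z_2}
 \big\|n^{-2}\|R_1\tilde DR_2\|_1\big\|_{L^{4/3}}\;.
\end{displaymath}
We bound each of these quantities by the other.

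Let $B=E_1E_2-cD$ and $K=G_1BG_2$. The identities of Sect.\ \ref{sect:II},
together with $R_iH=1+z_iR_i$, give
\begin{equation}\label{eq:K}
 K\simeq Y^\dagger R_1\tilde DR_2Y\;,\quad
 \Tr KB\simeq E_1E_2\,\Tr(R_1\tilde DR_2\tilde D)\;,\quad
 \Tr K(D^2-E_1E_2)\simeq0\;,
\end{equation}
as well as $z_1SK\simeq DK$ and $z_2KS\simeq KD$. Now
$\partial_XK=z_1G_1[X,S]K+z_2K[X,S]G_2$. For $A=f(D)$, (\ref{eq:fierz})
therefore yields
\begin{align*}
 -\frac1n\sum_X\partial_X\Tr(XKA)
 ={}&m_1z_1\Tr SKA-z_1g_1\Tr KA\\
 &+z_2\av{SG_2A}\Tr K-\av{G_2A}\,z_2\Tr KS+O(\|K\|_1/y)\;.
\end{align*}
The last term collects the transposed terms, for which we used
$\|G_i\|\le Cn/y$.

Divide by $n^2$ and take expectations, so that the left-hand side
disappears. By (\ref{eq:local}) with $q=4$, the normalized traces can be
replaced by their limits, at the price of an error $\mathcal E$ with
$\limsup_n|\mathcal E|\le C\mathcal N(y)/y$. We use the symbol
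$\mathcal E$ for any error of this size. With
$\mathcal K(f)=n^{-2}\Ex\,\Tr Kf(D)$ and $\hat m_1\in\{m_0,\bar m_0\}$
the outcome is
\begin{displaymath}
 \hat m_1\,\mathcal K\big((x-\hat w_1)f\big)
 =\mathcal K(x-\hat w_2)\int\frac{f\,d\mu}{x-\hat w_2}+\mathcal E\;.
\end{displaymath}
Hence there is a number $\beta_n$, independent of $f$, such that
\begin{displaymath}
 \mathcal K(f)=\beta_nI(f)+\mathcal E\;,\qquad
 I(f)=\int\frac{f\,d\mu}{(x-\hat w_1)(x-\hat w_2)}\;.
\end{displaymath}

If $z_2=\bar z_1$, then $I(E_1E_2-cx)=0$ by (\ref{eq:c}). In the other
cases $I(x^2-E_1E_2)\ne0$. This follows from (\ref{eq:stab}) if
$z_2=\pm z_1$, and from positivity if $z_2=-\bar z_1$. The last relation
in (\ref{eq:K}) then shows that $\beta_n=\mathcal E$. In every case
$\mathcal K(E_1E_2-cx)=\mathcal E$, which by (\ref{eq:K}) means
$n^{-2}\Ex\,\Tr(R_1\tilde DR_2\tilde D)=\mathcal E$.

The matrix $P=(2y/n)\sum_\pm\im R(\pm E+\ii y/n)$ satisfies $P\ge\Pi_y$,
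so that $\|\Pi_y\tilde D\Pi_y\|_2^2\le\Tr(P\tilde DP\tilde D)$. Expanding
the imaginary parts gives the first bound,
\begin{equation}\label{eq:MN}
 \mathcal M(y)\le Cy\,\mathcal N(y)\;.
\end{equation}
For the converse, take $L\ge y$ and insert $\Pi_L+(1-\Pi_L)$ on both
sides of $\tilde D$:
\begin{displaymath}
 \|R_1\tilde DR_2\|_1\le\frac ny\|\Pi_L\tilde D\Pi_L\|_2\|R_2\|_2
 +C\|R_1(1-\Pi_L)\|_2\|R_2\|_2+C\|R_1\|_2\|(1-\Pi_L)R_2\|_2\;.
\end{displaymath}
Here $\|R_i(1-\Pi_L)\|_2^2\le2\|R(E+\ii L/n)\|_2^2$. From (\ref{eq:HS})
and H\"older's inequality,
\begin{equation}\label{eq:NM}
 \mathcal N(y)\le Cy^{-3/2}\mathcal M(L)^{1/2}+C(yL)^{-1/2}\;.
\end{equation}

By (\ref{eq:HS}) we have $\mathcal N(y)\le C/y$, so $\mathcal M$ is
bounded by (\ref{eq:MN}). Letting $L\to\infty$ in (\ref{eq:NM}) gives
$\mathcal N(y)\le Cy^{-3/2}$, and then $\mathcal M(y)\le Cy^{-1/2}$.
Since $\mathcal M$ is non-decreasing, it vanishes identically, and by
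(\ref{eq:NM}) so does $\mathcal N$. The moment bounds (\ref{eq:HS})
extend the convergence from $L^{4/3}$ to every $L^q$. This proves
(\ref{eq:QUE}).

Finally, $R(z)=R_i\,(1+(z-z_i)R(z))$. Hence (\ref{eq:QUE}), and the
moment bounds on $g$, $m$ and $\|R\|_2/n$, hold uniformly for arguments
$z=\pm E+\zeta/n$ with $\zeta$ in a compact subset of
$\mathbb C\setminus\mathbb R$.

\subsection{The loop equations}

We use the case $\beta=2$ of Theorem 1.9 of \cite{bh}. Let $s=s_n$ be a
real constant plus $\sum_i(x_i-\zeta)^{-1}$, where the $x_i$ are $n$
random real points. Suppose that for every $k\ge1$,
\begin{equation}\label{eq:BH}
 \Ex\Big[\big(s(\zeta_1)^2+1\big)\prod_{j=2}^ks(\zeta_j)
 +\sum_{j=2}^k\Big(\partial_{\zeta_j}
 \frac{s(\zeta_1)-s(\zeta_j)}{\zeta_1-\zeta_j}\Big)
 \prod_{i\ne1,j}s(\zeta_i)\Big]\to0
\end{equation}
locally uniformly on $(\mathbb C\setminus\mathbb R)^k$. Then the points
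$x_i$ converge in law to the sine-kernel process of density $1/\pi$.

Put $v=\im g_0$, $z=E+\zeta/(nv)$ and
$s(\zeta)=(g(z)-\mathfrak{Re}\,g_0)/v$. The corresponding points are
$\pi N\rho(E)(\pm\omega_j-E)$, and those with the minus sign escape to
$-\infty$. We apply (\ref{eq:SD}) at $\zeta=\zeta_1$ with
$A=D\prod_{j\ge2}s(\zeta_j)$ and evaluate its three terms.

For the left-hand side, note that $zm-cg=\av{R\tilde D}$. By
(\ref{eq:QUE}), the difference of its values at $z$ and at
$z'=E+\ii y/n$, which is $(z-z')\av{R(z)\tilde DR(z')}$, tends to zero.
Using (\ref{eq:local}) and letting $y\to\infty$, we conclude that
$zm-cg\to Em_0-cg_0$ in every $L^q$. By (\ref{eq:Delta}) and
(\ref{eq:quad}),
\begin{displaymath}
 \Delta(D)=(c^2-E^2)\,v^2\,(s^2+1)+o(1)\qquad\text{in every }L^q\;.
\end{displaymath}

The first term on the right-hand side tends to zero. Indeed, the
resolvent identity gives $G^tSG=(G(z)-G(-z))/2z\simeq0$ and
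$R(-z)R(z')\simeq0$. By (\ref{eq:QUE}) we also have
$-z^2G^tG\simeq c\,Y^\dagger R(-z)R(z)Y\simeq0$.

For the last term, let a prime denote evaluation at $z'=E+\zeta'/(nv)$.
Differentiating $g'=\av{SG'}$ and using $z'[S,G']=[D,G']$, one finds
$\partial_Xg'=\partial_{z'}\av{X[D,G']}$. Then (\ref{eq:fierz}) and
(\ref{eq:GR}) give
\begin{displaymath}
 \sum_X\Tr(XGD)\,\partial_Xg'=-\frac1n\,\partial_{z'}
 \big(\Psi(z,z')+\Psi(z',-z)\big)\;,\qquad
 \Psi(z,z')=\Tr(RDR'D-RHR'H)\;.
\end{displaymath}
By (\ref{eq:QUE}), $\Psi(z',-z)\simeq0$ and
\begin{displaymath}
 \Psi(z,z')\simeq(c^2-E^2)\,\Tr RR'
 =(c^2-E^2)\,n^2v^2\,\frac{s(\zeta)-s(\zeta')}{\zeta-\zeta'}\;.
\end{displaymath}
These relations are locally uniform and holomorphic in $\zeta'$, so
Cauchy's formula allows us to differentiate them. Inserting the three
terms into (\ref{eq:SD}) and dividing by $(c^2-E^2)v^2\ne0$, we arrive at
(\ref{eq:BH}).

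The number of points in a bounded interval is at most
$C\,\im g(E+\ii/n)$, which has bounded moments. Hence the correlation
functions converge vaguely too. This proves Result 1 for non-random $D$.

Since the sequence $D$ was arbitrary, the error for a given test function
is uniformly small when $n$ is large, $\|D\|\le C_0$, and $\mu_n$ lies in
a small neighborhood of $\mu$. Convergence in law for random $D$ follows
by conditioning. For the measures (\ref{eq:V}) the excluded event has
exponentially small probability. As there are only $N$ frequencies, it
does not contribute to the limit of the correlation functions either.

\section{Asymptotics near $\omega=0$}\label{sect:VI}

\subsection{The three blocks of the inverse}

By Skorokhod's representation theorem and conditioning, it suffices to
prove Result 2 for non-random $D$. Write $a^{(n)}=r_nD^{-1}$ and
$t_n=\Tr a^{(n)}$. The number $r_n\sqrt n/\omega_j$ is the $j$th largest
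eigenvalue of
\begin{displaymath}
 \mathcal H=r_n\sqrt n\,H^{-1}
 =\ii\sqrt n\,\sqrt{a^{(n)}}\,Q\,\sqrt{a^{(n)}}\;.
\end{displaymath}
Fix $k$ and separate the first $k$ coordinates from the others. This
splits $a^{(n)}$ into $a'\oplus a''$ and $\mathcal H$ into blocks
$\mathcal H_{11}$, $\mathcal H_{21}=\mathcal H_{12}^\dagger$,
$\mathcal H_{22}$. Put $t''=\Tr a''$.

The first $k$ columns of $O$ have the law of $Z(Z^tZ)^{-1/2}$, where $Z$
is a standard Gaussian $n\times k$ matrix. We have $Z^tZ/n\to1$, and the
central limit theorem applies to $Z^tJZ/\sqrt n$. Therefore
\begin{equation}\label{eq:11}
 (\sqrt n\,Q_{ij})_{i,j\le k}\Rightarrow(W_{ij})_{i,j\le k}\;.
\end{equation}

To bound $\mathcal H_{22}$ we use a familiar comparison with Gaussian
matrices \cite{tropp}. Let $W_n$ be the $n\times n$ corner of $W$. The
orthogonal factor in its polar decomposition has the law of $Q$, so we
may write $W_n=Q|W_n|$. The symmetric matrix $\Ex(|W_n|\mid Q)$ commutes
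with the stabilizer $\mathrm U_N$ of $Q$, which acts irreducibly on
$\mathbb R^n$. It is thus the scalar $\Ex\av{|W_n|}$, and comparison of
second and fourth moments shows that this is at least $\sqrt n/C$.
Chevet's inequality states that $\Ex\|AZA\|\le2\|A\|\,\|A\|_2$ for a
square standard Gaussian $Z$ and symmetric $A$. Together with Jensen's
inequality it gives
\begin{equation}\label{eq:22}
 \Ex\,\|\mathcal H_{22}\|\le C\big(\|a''\|\,t''\big)^{1/2}\;.
\end{equation}

The $(i,j)$ entry of $\mathcal H_{21}^\dagger\mathcal H_{21}$ is
$(a_i'a_j')^{1/2}\,n\sum_{p>k}a^{(n)}_pQ_{pi}Q_{pj}$. The variables
$Q_{pi}Q_{pj}$ with $p\notin\{i,j\}$ are exchangeable, and their sum is
the constant $\delta_{ij}$. So they have mean $\delta_{ij}/(n-1)$ and
non-positive covariances. Their second moments are $O(n^{-2})$, because a
column of $Q$ is uniform on a unit sphere in $\mathbb R^{n-1}$. It
follows that
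\begin{equation}\label{eq:21}
 \Ex\,\|\mathcal H_{21}^\dagger\mathcal H_{21}-t''a'\|_2^2
 \le C(\Tr a')^2\,\|a''\|\,t''\;.
\end{equation}

Once $\mathcal H_{22}$ is discarded, the non-zero eigenvalues do not
change if $\mathcal H_{21}$ is replaced by the $k\times k$ matrix
$(\mathcal H_{21}^\dagger\mathcal H_{21})^{1/2}$. We now use Weyl's
inequality and $\|\sqrt A-\sqrt{A'}\|\le\|A-A'\|^{1/2}$. The $k$ largest
eigenvalues of $\mathcal H$ agree with those of
\begin{equation}\label{eq:Hk}
 \begin{pmatrix}\mathcal H_{11}&\sqrt{t''a'}\\
 \sqrt{t''a'}&0\end{pmatrix}
\end{equation}
up to an error whose mean is at most
\begin{equation}\label{eq:err}
 C\big(a^{(n)}_{k+1}t_n\big)^{1/2}
 +C(\Tr a')^{1/2}\big(a^{(n)}_{k+1}t_n\big)^{1/4}\;.
\end{equation}

\subsection{The limit laws}

Suppose that $t<\infty$. Since $a^{(n)}_{k+1}\le t_n/k$, the bound
(\ref{eq:err}) is $O(k^{-1/4})$ uniformly in $n$. By (\ref{eq:11}), the
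matrix (\ref{eq:Hk}) converges in law to (\ref{eq:op}) with $a$ truncated
after $k$ terms and $\gamma$ replaced by $t-\sum_{j\le k}a_j$. As
$k\to\infty$, this truncation converges almost surely to (\ref{eq:op}) in
the Hilbert--Schmidt norm. This proves (\ref{eq:2a}).

Suppose that $t=\infty$, and divide everything by $\sqrt{t_n}$. The
eigenvalues of (\ref{eq:Hk}) then tend to $\pm\sqrt{a_j}$, and
(\ref{eq:err}) tends to $C\sqrt{a_{k+1}}$. If $a_k\to0$, we conclude that
$nr_n^2/(t_n\omega_j^2)\to a_j$ in probability, which is (\ref{eq:2b}).

To see that the list is complete, assume that a limit as in the last
sentence of Result 2 exists. Take $r_n=d_1$ and pass to a subsequence
along which (\ref{eq:hyp}) holds, with $a_1=1$. If $1<t<\infty$, then
$\lambda_1(a,\gamma)>0$ almost surely. If $t=\infty$ and $a_j\to0$, then
(\ref{eq:2b}) applies. In both cases the law of $\omega_1$ fixes the
rescaling up to a constant. The claim follows because $\lambda_j$ is
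homogeneous in $(a,\gamma)$.

The two remaining cases cannot occur. If $t=1$, take $k=1$, so that
$t''\to0$. By (\ref{eq:21}) and the Paley--Zygmund inequality,
$\|\mathcal H\|^2\ge\|\mathcal H_{21}\|^2\ge t''/2$ with probability
bounded below. The second eigenvalue is at most $\|\mathcal H_{22}\|$,
whose mean is $O(t'')$. So $\omega_2/\omega_1$ is not tight.

If $\inf_ja_j>0$, then $t=\infty$. The $j$th eigenvalue of $\mathcal H$
is its $2j$th singular value. By (\ref{eq:21}) with $k=2j$ it is at least
$(t_na_{2j}/2)^{1/2}$ with probability tending to one, while
$\Ex\|\mathcal H\|\le C\sqrt{t_n}$ by (\ref{eq:22}) with $k=0$. Thus
$\limsup_n\Prob(\omega_j>L\omega_1)\le C/L$ uniformly in $j$, and the
limit cannot tend to infinity. This completes the proof of Result 2.

\subsection{The lowest stiffnesses}\label{sect:VI.C}

To apply Result 2 we must verify (\ref{eq:hyp}). Hard-edge universality
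of the stiffnesses is known for classes of fixed polynomial potentials
\cite{hard}. We also need the trace of $h^{-1}$ and nearly critical
potentials, and therefore give a direct argument based on monotonicity.

Let $x$ have the law $P_n[x^{(l-1)/2}\ee^{-U}]$, where $U=U_n$ is $C^1$.
Suppose that for some $M=M_n\to\infty$ and $\kappa>0$:
\begin{itemize}
\item[(i)] $M^{-1}\sum_j\delta_{x_j}$ converges vaguely on $[0,\infty)$,
in probability, to a non-random $\mu_*$ with
$\mu_*[0,x]\sim\frac2\pi\sqrt{\kappa x}$ as $x\to0$;
\item[(ii)] $M^{-1}\sup_{0\le x\le1/2}
|U'(x)+\sum_{x_j>1}(x_j-x)^{-1}|$ is tight.
\end{itemize}
We claim that, jointly,
\begin{equation}\label{eq:stiff}
 (\kappa M^2x_j)_j\Rightarrow(\xi_j)_j\;,\qquad
 \sum_{x_j\le1}\frac1{\kappa M^2x_j}\Rightarrow\sum_j\frac1{\xi_j}\;.
\end{equation}

Consider two independent gases $x$ and $\tilde x$ that satisfy (i) and
(ii) with the same $l$ and $M$, and with $\tilde\kappa>\kappa$. Their
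particle numbers may differ. By (i) there are $\delta,\theta_0>0$ such
that for each fixed $\theta\in(0,\theta_0)$, with probability tending to
one,
\begin{displaymath}
 \delta(j/M)^2\le\tilde x_j\le(1-\delta)x_j\;,\qquad
 x_j\le\delta^{-1}(j/M)^2\le\tfrac12\qquad(\theta M\le j\le\theta_0M)\;.
\end{displaymath}
Take $\theta<\delta\theta_0/2$ and $k=\lceil\theta M\rceil$, and
condition on the particles with $j>k$ in both gases. The lowest $k$
particles then have laws $P_k[v]$ and $P_k[\tilde v]$, with
$v(x)=x^{(l-1)/2}\ee^{-U(x)}\prod_{j>k}(x_j-x)_+$ and similarly for
$\tilde v$. For $0<x<\tilde x_{k+1}$,
\begin{displaymath}
 \frac d{dx}\ln\frac v{\tilde v}=\tilde U'(x)+\sum_{j>k}\frac1{\tilde x_j-x}
 -U'(x)-\sum_{j>k}\frac1{x_j-x}\;.
\end{displaymath}

Each index $k<j\le\theta_0M$ contributes at least
$1/\tilde x_j-1/x_j\ge\delta^2(M/j)^2$. Together these give at least
$\delta^2M(\theta^{-1}-\theta_0^{-1}-o(1))$. The particles with
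$j>\theta_0M$ are at distance at least $\delta\theta_0^2/2$ from $x$. By
(i) and (ii), their contribution combined with $\tilde U'-U'$ is bounded
by $M$ times a tight variable that does not depend on $\theta$. So for
small $\theta$ and large $n$, the ratio $v/\tilde v$ is non-decreasing
with probability as close to one as we wish. On that event we can couple
the gases so that $\tilde x_j\le x_j$ for all $j\le k$.

Now compare the given gas with the Wishart gas of $\lfloor M\rfloor$
particles and potential $\tilde U(x)=\lfloor M\rfloor\tilde\kappa x/2$,
which satisfies (i) and (ii) with the constant $\tilde\kappa$. Let
$\tilde\kappa\downarrow\kappa$. Then exchange the roles of the two gases
and let $\tilde\kappa\uparrow\kappa$. The two comparisons give the first
half of (\ref{eq:stiff}). For the second half, the first comparison and
(\ref{eq:tail}) show that the terms with $j_0<j\le\theta M$ have a small
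sum in probability when $j_0$ is large. By (i), the terms with
$j>\theta M$ contribute $O(1/M)$. This proves the claim.

\subsection{General potentials}

For a measure (\ref{eq:V}) we take $x_j=d_j$, $M=n$ and $U=nV_n/2$.
Condition (ii) is immediate. To check (i), fix $t>0$ and push the
equilibrium measure forward by $x\mapsto x+\delta\,x/(x+t)$, which
preserves $[0,\infty)$ for small $|\delta|$. Stationarity of the energy
at $\delta=0$ gives
\begin{equation}\label{eq:virial}
 t\,\phi(t)^2=\int V'(x)\frac x{x+t}\,d\mu\;,\qquad
 \phi(t)=\int\frac{d\mu}{x+t}\;.
\end{equation}
If $\kappa=\int V'd\mu>0$, then $\phi(t)\sim\sqrt{\kappa/t}$ as $t\to0$.
By Karamata's Tauberian theorem for Stieltjes transforms this is
equivalent to $\mu[0,x]\sim\frac2\pi\sqrt{\kappa x}$, so (i) holds.

The stiffnesses above $1$ contribute at most $n$ to $\Tr h^{-1}$. Hence
(\ref{eq:stiff}) gives (\ref{eq:hyp}) with $r_n=1/(\kappa n^2)$,
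$a=1/\xi$ and $\gamma=0$. By (\ref{eq:2a}),
\begin{displaymath}
 (2\kappa N^{3/2}\omega_j)_j\Rightarrow
 \big(2^{-1/2}/\lambda_j(1/\xi,0)\big)_j\;.
\end{displaymath}
The limit does not depend on $V$. For $V_n(x)=x$ we have $\kappa=1$ and
$2N^{3/2}=\tau\sqrt N$, so the theorem of LSZ identifies it as $(y_j)_j$.

Finally, for $V(x)=\frac12(x-b)^2$, Eq.\ (\ref{eq:virial}) can be
rearranged as $\kappa=t\,(\phi^2-(t+b)\phi+1)$. If $b<2$, choosing
$t<2-b$ shows that $\kappa>0$. This completes the proof of Result 3.

\section{Gaussian measures near the threshold of stability}
\label{sect:VII}

\subsection{The density of stiffnesses on the scale $\epsilon$}

Let $b_n=2-\epsilon$ with $\epsilon\to0$ and $M=n\epsilon^{3/2}\to\infty$.
The variables $x_j=d_j/\epsilon$ form a gas as in Sect.\ \ref{sect:VI.C},
with $U'(x)=M(\frac12\sqrt\epsilon\,(x+1)-\epsilon^{-1/2})$. We will
verify (i) and (ii) by studying
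\begin{displaymath}
 u(\zeta)=\frac1M\sum_j\frac1{x_j-\zeta}-\epsilon^{-1/2}\;,\qquad
 \zeta\in\mathbb C\setminus[0,\infty)\;.
\end{displaymath}
For $\zeta<0$ integrate by parts along the vector field $x/(x-\zeta)$,
which vanishes at $x=0$. For a smooth symmetric function $F$ that is
bounded together with its gradient, this gives
\begin{equation}\label{eq:loop}
 \Ex\,[F\mathcal L(\zeta)]
 =\frac2{M^2}\,\Ex\sum_j\frac{x_j}{x_j-\zeta}\frac{\partial F}{\partial x_j}\;,
\end{equation}
where
\begin{displaymath}
 \mathcal L(\zeta)=\zeta\Big(u^2+(\zeta+1)(1+\sqrt\epsilon\,u)+\frac{u'}M\Big)
 -\frac{l-1}M\,(u+\epsilon^{-1/2})+\frac2{M^2}\sum_jU'(x_j)\;.
\end{displaymath}

We first show that $u(\zeta)$ is tight for each $\zeta<0$, beginning with
$l=1$. Let $p(b)$ be the probability that a GOE matrix plus $b$ is
positive. This function is log-concave by Pr\'ekopa's theorem. Theorem 4
of Ledoux and Rider \cite{lr} states that
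$p(2-2\epsilon)\ge C^{-1}\ee^{-Cn^2\epsilon^3}$ for $0<\epsilon\le1/C$.
Therefore
\begin{displaymath}
 \Ex\sum_jU'(x_j)=\epsilon\,(\ln p)'(2-\epsilon)
 \le-\ln p(2-2\epsilon)\le CM^2\;.
\end{displaymath}
Since $u'>0$ on the negative axis, (\ref{eq:loop}) with $F=1$ now bounds
$\Ex\,u(\zeta)^2$, locally uniformly in $\zeta<0$.

Other values of $l$ follow by monotonicity. For $l>1$ the gas lies above
$P_n[\ee^{-U}]$. It lies below the upper $n$ particles of
$P_{n+l}[\ee^{-U}]$, as one sees by conditioning on the lowest $l$. For
$l=0$ it lies below $P_n[\ee^{-U}]$, and its upper $n-1$ particles lie
above $P_{n-1}[\ee^{-U}]$. Now $u(\zeta)$ decreases in each $x_j$, and
omitting a particle changes it by $O(1/M)$. A gas $P_{n'}[\ee^{-U}]$ with
$n'=n+O(1)$ becomes the $l=1$ model of size $n'$ when $d_j$ and $b_n$ are
multiplied by $\sqrt{n/n'}=1+O(1/n)$. This does not affect tightness,
because $n\epsilon\to\infty$. So $u(\zeta)$ is tight for every $l$.

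In particular $u(-1)-u(-2)$ is tight, and with it
$M^{-1}\sum_j(x_j+1)^{-2}$. It follows that $u$ is tight as a holomorphic
function on $\mathbb C\setminus[0,\infty)$. Comparison with $u(-1)$ also
shows that
\begin{equation}\label{eq:far}
 \sup_{0\le x\le1/2}\Big|\frac1M\sum_{x_j>1}\frac1{x_j-x}
 -\epsilon^{-1/2}\Big|\quad\text{is tight}\;,
\end{equation}
which is condition (ii).

To identify the limit, subtract the equations (\ref{eq:loop}) at two
different negative points $\zeta_1,\zeta_2$. Take for $F$ a smooth,
compactly supported function of $(u(\zeta_1),u(\zeta_2))$. The terms of
$\mathcal L$ that do not depend on $\zeta$ cancel. On the support of $F$
the sum $M^{-1}\sum_j(x_j+1)^{-2}$ is bounded, so $u'(\zeta_i)=O(1)$ and
the right-hand side is $O(M^{-2})$. Thus, for every subsequential limit,
$\zeta(u^2+\zeta+1)$ is almost surely independent of $\zeta$:
\begin{displaymath}
 u(-t)^2=t-1+C_*/t\qquad(t>0)\;,
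\end{displaymath}
where $C_*$ may be random. Non-negativity requires $C_*\ge\frac14$. Then
$u^2$ diverges at both ends of the negative axis. Being monotone, $u$
must have a zero, and this forces $C_*=\frac14$. We conclude that
$u(\zeta)\to(\zeta+\frac12)/\sqrt{-\zeta}$ in probability. By Stieltjes
inversion, (i) holds with
\begin{displaymath}
 d\mu_*=\frac{x+\frac12}{\pi\sqrt x}\,dx\;,\qquad\kappa=\frac14\;.
\end{displaymath}

\subsection{The crossover}

Put $r_n=4\epsilon/M^2=4/(n\epsilon)^2$. By (\ref{eq:stiff}) we have
$(r_n/d_j)_j\Rightarrow1/\xi$, and the stiffnesses below $\epsilon$
contribute $\sum_j1/\xi_j$ to the limit of $r_n\Tr h^{-1}$. By
(\ref{eq:far}) the others contribute
\begin{displaymath}
 r_n\sum_{d_j>\epsilon}\frac1{d_j}=r_nn\,(1+o(1))
 =\frac4{n\epsilon^2}\,(1+o(1))\qquad\text{in probability}\;.
\end{displaymath}
Thus (\ref{eq:hyp}) holds with $t=\gamma+\sum_j1/\xi_j$. For
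$\gamma<\infty$, Eq.\ (\ref{eq:2a}) gives (\ref{eq:4a}). For
$\gamma=\infty$ the same computation shows that $\av{h^{-1}}\to1$ in
probability, and (\ref{eq:2b}) gives (\ref{eq:4b}).

The laws (\ref{eq:4a}) are pairwise different, since
$\sum_j\lambda_j^2=\gamma\sum_ja_j+\sum_{i<j}a_ia_jW_{ij}^2$ is strictly
increasing in $\gamma$. Nor is any of those with $\gamma>0$ a rescaled
version of the law of LSZ. Indeed, by (\ref{eq:tail}) the part of the
$i$th row of $\sqrt a\,W\sqrt a$ to the right of the diagonal has mean
length $O(i^{-3/2})$ for large $i$, so this block is of trace class.
Since $\xi_j$ grows like $j^2$, the block $\sqrt{\gamma a}$ is not. Hence
$\sum_j\lambda_j$ is finite only for $\gamma=0$.

\subsection{The critical window}

Finally let $l=1$ and $n^{2/3}\epsilon\to\alpha$. Then
$d_j=e_j+2-\epsilon$, with the GOE eigenvalues $e_j$ conditioned on
$d_1>0$. By the soft-edge limit theorem \cite{rrv}, the probability of
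this condition tends to $\Prob(\alpha_1>\alpha)>0$, and
$(n^{2/3}d_j)_j$ converges to the right-hand side of (\ref{eq:4c}), a
sequence that tends to infinity.

Rigidity of the GOE eigenvalues \cite{eyy} implies that, with probability
tending to one, $d_j\ge(j/n)^{2/3}/C$ for all $j\ge n^{1/10}$. The
smaller indices contribute at most $n^{1/10}/(nd_1)$ to $\av{h^{-1}}$,
which tends to zero in probability. The semicircle law therefore gives
\begin{displaymath}
 \av{h^{-1}}\to\int_{-2}^2\frac{\sqrt{4-x^2}}{2\pi(x+2)}\,dx=1
 \qquad\text{in probability}\;.
\end{displaymath}
So (\ref{eq:hyp}) holds with $r_n=n^{-2/3}$, $t=\infty$ and
$a_j=1/(\alpha_j-\alpha)$. Eq.\ (\ref{eq:2b}) yields (\ref{eq:4c}), and
the proof of Result 4 is complete.

\begin{thebibliography}{99}
\bibitem{gc} V.\ Gurarie and J.T.\ Chalker, Phys.\ Rev.\ B {\bf 68},
134207 (2003).
\bibitem{lsz} T.\ Lueck, H.-J.\ Sommers, and M.R.\ Zirnbauer, J.\ Math.\
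Phys.\ {\bf 47}, 103304 (2006); arXiv:cond-mat/0607243.
\bibitem{mb} K.A.\ Muttalib, J.\ Phys.\ A {\bf 28}, L159 (1995);
A.\ Borodin, Nucl.\ Phys.\ B {\bf 536}, 704 (1999).
\bibitem{mbuniv} A.B.J.\ Kuijlaars and L.D.\ Molag, Nonlinearity
{\bf 32}, 3023 (2019); D.\ Wang and L.\ Zhang, J.\ Funct.\ Anal.\
{\bf 282}, 109380 (2022); D.\ Wang, arXiv:2312.14840.
\bibitem{prod} P.J.\ Forrester, J.R.\ Ipsen, D.-Z.\ Liu, and L.\ Zhang,
Random Matrices Theory Appl.\ {\bf 8}, 1950015 (2019); M.\ Kieburg,
P.J.\ Forrester, and J.R.\ Ipsen, Adv.\ Pure Appl.\ Math.\ {\bf 10}, 467
(2019).
\bibitem{cl} Z.\ Che and B.\ Landon, Probab.\ Theory Relat.\ Fields
{\bf 175}, 579 (2019).
\bibitem{ghw} A.\ Guionnet, J.\ Huang, and X.\ Wang, \emph{Bulk
universality for polynomials of Wigner matrices}, arXiv:2612.10014.
\bibitem{dm} D.S.\ Dean and S.N.\ Majumdar, Phys.\ Rev.\ E {\bf 77},
041108 (2008).
\bibitem{rr} J.A.\ Ram\'{\i}rez and B.\ Rider, Commun.\ Math.\ Phys.\
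{\bf 288}, 887 (2009).
\bibitem{bh} P.\ Bourgade and J.\ Huang, \emph{Loop equations
characterize random matrix statistics}, arXiv:2607.07617.
\bibitem{ces} G.\ Cipolloni, L.\ Erd\H{o}s, and D.\ Schr\"oder, Commun.\
Math.\ Phys.\ {\bf 388}, 1005 (2021).
\bibitem{haar} L.\ Pastur and V.\ Vasilchuk, Commun.\ Math.\ Phys.\
{\bf 214}, 249 (2000); Z.\ Bao, L.\ Erd\H{o}s, and K.\ Schnelli, Adv.\
Math.\ {\bf 319}, 251 (2017).
\bibitem{tv} T.\ Tao and V.\ Vu, Geom.\ Funct.\ Anal.\ {\bf 20}, 260 (2010).
\bibitem{ov} G.\ Olshanski and A.\ Vershik, Amer.\ Math.\ Soc.\ Transl.\
Ser.\ 2 {\bf 175}, 137 (1996).
\bibitem{agz} G.W.\ Anderson, A.\ Guionnet, and O.\ Zeitouni, \emph{An
Introduction to Random Matrices} (Cambridge University Press, 2010),
Sects.\ 2.6 and 4.4.
\bibitem{bg} G.\ Borot and A.\ Guionnet, Commun.\ Math.\ Phys.\
{\bf 317}, 447 (2013).
\bibitem{preston} C.J.\ Preston, Commun.\ Math.\ Phys.\ {\bf 36}, 233 (1974).
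\bibitem{cs} B.\ Collins and P.\ \'Sniady, Commun.\ Math.\ Phys.\
{\bf 264}, 773 (2006).
\bibitem{bb} S.T.\ Belinschi and H.\ Bercovici, Int.\ Math.\ Res.\ Not.\
{\bf 2005}, 65 (2005).
\bibitem{tropp} J.A.\ Tropp, Probab.\ Theory Relat.\ Fields {\bf 153},
759 (2012).
\bibitem{hard} P.\ Deift, D.\ Gioev, T.\ Kriecherbauer, and M.\
Vanlessen, J.\ Stat.\ Phys.\ {\bf 129}, 949 (2007); B.\ Rider and P.\
Waters, Probab.\ Theory Relat.\ Fields {\bf 175}, 97 (2019).
\bibitem{lr} M.\ Ledoux and B.\ Rider, Electron.\ J.\ Probab.\ {\bf 15},
1319 (2010); arXiv:0912.5040.
\bibitem{rrv} J.A.\ Ram\'{\i}rez, B.\ Rider, and B.\ Vir\'ag, J.\ Amer.\
Math.\ Soc.\ {\bf 24}, 919 (2011).
\bibitem{eyy} L.\ Erd\H{o}s, H.-T.\ Yau, and J.\ Yin, Adv.\ Math.\
{\bf 229}, 1435 (2012).
\end{thebibliography}
\end{document}
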